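\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\gf}{g_{\rm fast}}
\newcommand{\gs}{g_{\rm slow}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Quantile-Based Policy Optimization in Changing Environments:\\ Reversed Time Scales and the Set of All Attainable Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile-Based Policy Optimization (QPO) couples a fast recursion that tracks the $\alpha$-quantile of the return with a slow policy gradient recursion. Its theory assumes that every episode comes from the same environment. We ask what QPO guarantees when the environment changes arbitrarily, and which recursion should then be the fast one. Suppose that some fixed policy would miss a threshold in a fraction $p<\alpha$ of the episodes. For convex parameterizations, the worst-case fraction of episodes in which QPO clears that threshold is asymptotically $(1-\alpha)(\alpha-p)$ under the usual order of time scales. It is exactly $1/\alpha$ times as large under the reverse order. We then determine every guarantee of this kind that any learner can give at all thresholds at once: a miss rate $g(p)$ is attainable if and only if $g$ lies above a concave function satisfying one explicit integral inequality.
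\end{abstract}

\section{Introduction}
Quantile criteria are used in reinforcement learning (RL) when the frequency of bad outcomes matters more than the average outcome. Jiang, Hu and Peng \cite{qpo} proposed QPO for such criteria. One recursion tracks the $\alpha$-quantile of the return, and a second moves the policy away from episodes that end below the tracked value. Their convergence theorem concerns a fixed Markov decision process (MDP) and requires the tracker to be the faster recursion.

Their main application, however, is stock trading, where conditions change between bull and bear markets. An investor who keeps learning through such changes cares about the distribution of all the returns that were actually collected. A fast tracker would seem to be especially useful here, since it follows the market closely.

In this paper, we show that the opposite holds. Let the MDP change arbitrarily between episodes, and assume that the distribution function of the return is convex in the policy parameter. Fix a threshold, unknown to the learner, and suppose that the best fixed policy for this threshold would miss it in a fraction $p$ of the episodes. Up to an arbitrarily small tolerance in the threshold, the worst-case asymptotic miss rate of QPO is exactly (Theorem~\ref{th.qpo})
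\begin{align}
\gf(p)&=1-(1-\alpha)(\alpha-p)_+ &&\text{if the tracker is at least as fast as the policy,}\label{eq.fast}\\
\gs(p)&=1-\frac{1-\alpha}{\alpha}(\alpha-p)_+ &&\text{if the tracker is on a slower time scale.}\label{eq.slow}
\end{align}
For example, let $\alpha=0.1$ and suppose that some policy never misses the threshold. With the usual step sizes, QPO can miss it in $91\%$ of the episodes. After the two step-size sequences are exchanged, it misses in at most $10\%$. A fast tracker lowers its standard whenever the market turns down, so most poor returns are never penalized.

It is then natural to ask which functions $g$ could replace \eqref{eq.slow} for some other learner. We give a complete answer (Theorem~\ref{th.all}). A nondecreasing right-continuous $g$ is attainable if and only if $g\ge\tilde g$ for a continuous, concave, nondecreasing $\tilde g:[0,1]\to[0,1]$ with
\begin{align}
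\int_0^1\frac{1-\tilde g(p)}{(1-p)^2}\,dp\le\tilde g(0).\label{eq.adm}
\end{align}
No shape is imposed on $g$, so this decides whether any given list of quantile targets can be met together. Sufficiency is shown by a variant of QPO with randomized thresholds. Necessity holds even for a known one-step MDP in which only the initial state changes. The characterization also shows that reversed QPO is close to optimal for small $\alpha$.

\section{Related Work}
\subsection{Quantile Optimization}
The follow-up \cite{qpo2} to \cite{qpo} proves a central limit theorem and mean squared error bounds for QPO, again with a fast tracker. Related multi-scale methods treat simulation models \cite{hu22}, black-box functions \cite{hu23} and distortion risk measures \cite{drm}. Regret bounds for quantile objectives in an unknown tabular MDP are given in \cite{ucb}. All these works assume a fixed environment. The idea of exchanging two time scales appears in \cite{critic}, where both orders of a mean-based actor-critic method are shown to converge in a fixed MDP.

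\subsection{Online Learning}
The tracker of QPO is also used in online conformal prediction, where it has the correct long-run coverage on arbitrary bounded sequences \cite{aci,pid}. Coverage conditional on the threshold is studied in \cite{ram}. Our Lemma~\ref{lem.track} is a version of that property with Lipschitz test functions, in the spirit of weak calibration \cite{kf}. Lemma~\ref{lem.ogd} is a weighted form of Zinkevich's regret bound \cite{zink}.

Vanishing regret is known to be impossible for the Sharpe ratio and the mean-variance criterion \cite{ekw}, and for some concave global costs \cite{ekmm}. Under sample path constraints, a convexified benchmark is attainable although the natural one is not \cite{mty}. These are the closest precedents for Theorem~\ref{th.all}. Our second algorithm follows the reduction of Blackwell approachability to regret minimization \cite{blackwell,abh}. The ``quantile regret'' of \cite{koolen} refers to a quantile of the set of experts and is a different notion.

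\subsection{Robust Pricing and Majorization}
The curve $u\mapsto\min\{1,v/u\}$ behind \eqref{eq.adm} is the equal-revenue curve of robust monopoly pricing. The hinge functions that are dual to it also appear in that literature \cite{rs,du,carrasco}. Block averages are known to be the extreme points of monotone majorization sets \cite{kms}, and Lemma~\ref{lem.chain} adds that nested blocks suffice to represent any given point. Our passage to convex majorants parallels the duality of \cite{dm}.

We know of no earlier guarantee for a quantile policy gradient method in arbitrarily changing environments, and of no earlier characterization of the guarantees that are simultaneously attainable.

Section 3 sets up the problem and Section 4 describes the two algorithms. Section 5 contains the theorems and their proofs. Section 6 works out examples, and Section 7 concludes.

\section{Problem Formulation and Preliminaries}
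\subsection{Changing Markov Decision Processes}
There are $K$ episodes. The state space, the action space and the horizon $T$ are fixed. Before episode $k\in\{0,\dots,K-1\}$, the \emph{environment} chooses an initial distribution, a transition kernel and a reward function, possibly depending on earlier episodes. Let $\cF_k$ be generated by the earlier episodes and by all the choices of the environment up to and including this one.

Policies $\pi(a|s;\theta)$ are indexed by a compact convex set $\Theta\subset\mathbb{R}^d$. The learner runs one policy and observes its trajectory $\tau^k$ and its cumulative reward $R_k$, which we call the return. We write $F_k(r;\theta)$ for the probability that policy $\theta$ has return at most $r$ in the $k$-th MDP.

\subsection{Quantile-based Guarantees}
The miss rates of the learner and of the best fixed policy at a threshold $r$ are
\begin{align*}
\hat F(r)=\frac1K\sum_{k<K}\one\{R_k\le r\},\qquad F^*(r)=\inf_{\theta\in\Theta}\frac1K\sum_{k<K}F_k(r;\theta).
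\end{align*}
A \emph{profile} is a nondecreasing right-continuous function $g:[0,1]\to[0,1]$. A learner, who may know $K$, \emph{guarantees} $g$ if for every $r\in\mathbb{R}$ and $\epsilon>0$,
\begin{align}
\lim_{K\to\infty}\ \sup\ \E\Big[\big(\hat F(r-\epsilon)-g(F^*(r))\big)_+\Big]=0.\label{eq.def}
\end{align}
The supremum is over the environments that satisfy A2 and A3 of Section 5. In terms of quantiles, suppose that the returns of some fixed policy, pooled over the episodes, have $p$-quantile above $r$. Then \eqref{eq.def} says that each empirical quantile of the learner at a level above $g(p)$ exceeds $r-\epsilon$ with probability tending to one.

A profile is \emph{attainable} if, for every parameterization satisfying A1, some learner guarantees it. It is \emph{admissible} if it is continuous, concave and satisfies \eqref{eq.adm}.

The \emph{success form} of $g$ is $h(\mu)=1-g(1-\mu)$, which is nondecreasing and left-continuous. Admissibility means that $h$ is continuous and convex, and
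\begin{align}
\cI(h):=h(1)+\int_0^1\frac{h(\mu)}{\mu^2}\,d\mu=\int_0^\infty h\big(\min\{1,1/u\}\big)\,du\le1.\label{eq.I}
\end{align}
This forces $h(0)=0$. Direct integration gives, for $0<\kappa<1$,
\begin{align}
\cI\big((\cdot-\kappa)_+\big)=\log(1/\kappa).\label{eq.hinge}
\end{align}

\section{Quantile-Based Policy Optimization in Changing Environments}
\subsection{QPO with Either Order of Time Scales}
Let $\varphi$ be the Euclidean projection onto $\Theta$, and let
\begin{align*}
D_k(\theta,r)=-\one\{R_k\le r\}\sum_{t=0}^{T-1}\nabla_\theta\log\pi(a_t^k|s_t^k;\theta).
\end{align*}
QPO starts from a fixed point $(q_0,\theta_0)$, runs policy $\theta_k$ in episode $k$, and sets
\begin{align}
q_{k+1}=q_k+\beta_k(\alpha-I_k),\qquad\theta_{k+1}=\varphi\big(\theta_k+\gamma_kD_k(\theta_k,q_k)\big),\label{eq.qpo}
\end{align}
where $\alpha\in(0,1)$ and $I_k=\one\{R_k\le q_k\}$. These are the recursions analyzed in \cite{qpo}. We call the tracker \emph{fast} if $\gamma_k=O(\beta_k)$ and \emph{slow} if $\beta_k=o(\gamma_k)$. The condition $\gamma_k=o(\beta_k)$ of \cite{qpo,qpo2} belongs to the fast case.

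\subsection{QPO with Randomized Thresholds}
Let $g$ be admissible, and let $g_1,\dots,g_N$ be supporting lines of $g$ at points of $(0,1)$. Thus $g_j\ge g$ on $[0,1]$, and $g_j$ has slope $\lambda_j\ge0$. Algorithm~\ref{alg} keeps one policy $\theta^m$ for each threshold $r_m=m/M$, $0\le m\le M$. It trains all of them on every episode, using the trajectory importance ratio from the off-policy variant in \cite{qpo}. The tracker is replaced by weights that grow at the thresholds where the target profile is being violated.

\begin{algorithm}[h]
\caption{QPO with Randomized Thresholds}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Lines $g_1,\dots,g_N$, grid size $M\le K$, and step size $\gamma=\sqrt{(\log K)/K}$.
\STATE {\bfseries Initialize:} $\theta^0,\dots,\theta^M\in\Theta$ and the uniform probability vector $(y_{m,j})$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $Y_m=\sum_{i\le m}\sum_jy_{i,j}$ and $Z_m=\sum_j\lambda_jy_{m,j}$;
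\STATE Choose a probability vector $\nu$ that minimizes $\sum_m(Z_m-\nu_mY_m)_+$;
\STATE Draw $i\sim\nu$ and run policy $\theta^i$;
\STATE For all $m$, compute $\rho_k^m=\prod_t\pi(a_t^k|s_t^k;\theta^m)/\pi(a_t^k|s_t^k;\theta^i)$;
\STATE For all $m$, set $\theta^m\leftarrow\varphi\big(\theta^m+\gamma\rho_k^mD_k(\theta^m,r_m)\big)$;
\STATE For all $m,j$, set $X_k(m,j)=\one\{R_k\le r_m\}-g_j\big(\rho_k^m\one\{R_k\le r_m\}\big)$;
\STATE Multiply each $y_{m,j}$ by $e^{\gamma X_k(m,j)}$ and normalize.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computation Complexity}
Reversing the time scales in \eqref{eq.qpo} adds no computation. Algorithm~\ref{alg} needs $M+1$ gradient steps and $O(MN)$ further operations per episode. Finding $\nu$ is a fractional knapsack problem. Since $Y_m$ increases with $m$, it is solved by giving mass $Z_m/Y_m$ to $m=M,M-1,\dots$ until the unit mass runs out, with any remainder placed arbitrarily.

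\section{Worst-Case Analysis}
We first analyze QPO and then turn to arbitrary learners.

\medskip\noindent\textbf{Assumptions:}

\textbf{A1:} $\pi(a|s;\theta)$ is positive and differentiable in $\theta$, and $\nabla_\theta\log\pi(a|s;\theta)$ is uniformly bounded.

\textbf{A2:} $F_k(r;\cdot)$ is convex on $\Theta$ for all $k$ and $r$.

\textbf{A3:} All returns lie in $[0,1]$.

\textbf{A4:} In \eqref{eq.qpo}, $\beta_k=\beta_0(k+1)^{-\omega_1}$ and $\gamma_k=\gamma_0(k+1)^{-\omega_2}$, with $\beta_0,\gamma_0>0$ and $\omega_1,\omega_2\in(0,1)$.
\medskip

A1 is the bounded-score condition of \cite{qpo}. By the likelihood ratio identity, it gives $\E[D_k(\theta_k,q_k)|\cF_k]=-\nabla_\theta F_k(q_k;\theta_k)$. It also makes the ratios $\rho_k^m$ uniformly bounded.

A2 takes the place of the global curvature condition in \cite{qpo}. It holds for directly parameterized policies when $T=1$. It also holds in \emph{every} MDP if $\theta$ is a mixing distribution over finitely many base policies, one of which is drawn as an extra first action of the episode. In both cases $F_k$ is linear in $\theta$, and A1 only requires a positive lower bound on the probabilities. We do not assume that returns have a density. Under A4 the tracker is always either fast or slow.

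Constants in $O(\cdot)$ never depend on $K$ or on the environment, and $J$ denotes an interval of episodes. For a bounded martingale difference sequence $(\zeta_k)$ in a fixed Euclidean space, Azuma's inequality and a union bound give, with probability $1-O(K^{-2})$,
\begin{align}
\Big\|\sum_{k\in J}\zeta_k\Big\|=O\big(\sqrt{|J|\log K}\big)\quad\text{for all }J.\label{eq.azuma}
\end{align}
Each proof applies \eqref{eq.azuma} to $O(K)$ sequences, and ``w.h.p.'' means with probability $1-O(1/K)$. We write $\clip(x)=\min\{1,x_+\}$, $\bar\alpha=\min\{\alpha,1-\alpha\}$ and
\begin{align*}
e_K=\frac1{K\beta_K}+\frac1{K\gamma_K}+\beta_K+\gamma_K+\sqrt{\frac{\log K}K}.
\end{align*}
By A4, $e_K\to0$.

\subsection{The Exact Guarantee of QPO}
The first lemma says that the event $I_k=1$ has frequency $\alpha$ in each region that the tracker visits often.

\begin{lemma}\label{lem.track}
Suppose that A4 holds and that all returns lie in $[0,\ell]$, where $\ell\le1$.

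(a) The sequence $q_k$ is bounded, and it is within $2\beta_k$ of $[0,\ell]$ for all $k$ beyond a constant.

(b) Let $\psi:\mathbb{R}\to[0,1]$ be Lipschitz, and let $\Delta_J$ be the diameter of $\{q_k,q_{k+1}:k\in J\}$. W.h.p., for all $J$, both
\begin{align*}
\sum_{k\in J}\psi(q_k)(\alpha-I_k)\quad\text{and}\quad\sum_{k\in J}\psi(q_k)\big(\alpha-F_k(q_k;\theta_k)\big)
\end{align*}
are at most $\Delta_J/\beta_K+O\big(\sum_{k\in J}\beta_k+\sqrt{|J|\log K}\big)$ in absolute value. In particular, both are $O(Ke_K)$.
\end{lemma}
\begin{proof}
(a) Let $d_k$ be the distance from $q_k$ to $[0,\ell]$. Outside this interval the tracker moves towards it by at least $\bar\alpha\beta_k$. Hence $d_{k+1}\le\max\{\beta_k,d_k-\bar\alpha\beta_k\}$, and $d_k$ is bounded. Iterating from $m=\lfloor k/2\rfloor$ gives
\begin{align*}
d_k\le\max\Big\{\beta_m,\ d_m-\bar\alpha\sum_{m\le i<k}\beta_i\Big\}.
\end{align*}
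The second entry tends to $-\infty$, and $\beta_m\le2\beta_k$.

(b) If $\Psi'=\psi$, then
\begin{align*}
\psi(q_k)(\alpha-I_k)=\frac{\Psi(q_{k+1})-\Psi(q_k)}{\beta_k}+O(\beta_k).
\end{align*}
The function $\Psi$ is $1$-Lipschitz and $1/\beta_k$ is increasing. Summation by parts therefore bounds the absolute value of the sum of the fractions by $\Delta_J/\beta_K$. For the second sum, use \eqref{eq.azuma} and $\E[I_k|\cF_k]=F_k(q_k;\theta_k)$.
\end{proof}

\begin{lemma}\label{lem.ogd}
Let $\theta_{k+1}=\varphi(\theta_k+\gamma_kG_k)$, where $\gamma_k>0$ is nonincreasing and $G_k$ is bounded. Suppose that $\E[G_k|\cF_k]=-\nabla f_k(\theta_k)$ for a convex $\cF_k$-measurable function $f_k$. Let $w_k\in[0,1]$ be $\cF_k$-measurable. W.h.p., for all $J$ and $\theta\in\Theta$,
\begin{align*}
\sum_{k\in J}w_k\big(f_k(\theta_k)-f_k(\theta)\big)\le O\Big(\frac1{\gamma_K}+\sum_{k<K}\frac{|w_{k+1}-w_k|}{\gamma_k}+\sum_{k<K}\gamma_k+\sqrt{K\log K}\Big).
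\end{align*}
\end{lemma}
\begin{proof}
Put $V_k=\|\theta_k-\theta\|^2$ and $\zeta_k=\E[G_k|\cF_k]-G_k$. Convexity and the nonexpansiveness of $\varphi$ give
\begin{align*}
f_k(\theta_k)-f_k(\theta)\le\frac{V_k-V_{k+1}}{2\gamma_k}+\frac{\gamma_k}2\|G_k\|^2+\langle\zeta_k,\theta-\theta_k\rangle.
\end{align*}
Multiply by $w_k$ and sum over $J$. The last term is bounded uniformly in $\theta$ by applying \eqref{eq.azuma} to $w_k\zeta_k$ and to $w_k\langle\zeta_k,\theta_k\rangle$. For the first term, sum by parts, using that $V_k$ is bounded and nonnegative and that
\begin{equation*}
\frac{w_{k+1}}{\gamma_{k+1}}-\frac{w_k}{\gamma_k}\le\frac1{\gamma_{k+1}}-\frac1{\gamma_k}+\frac{|w_{k+1}-w_k|}{\gamma_k}.\qedhere
\end{equation*}
\end{proof}

We apply both lemmas with a weight that marks the episodes in which the tracker is below $r$.

\begin{lemma}\label{lem.three}
Suppose that A1--A4 hold. Fix $r$ and $\epsilon>0$, and put $w_k=\clip((r-q_k)/\epsilon)$. W.h.p., for all $J$ and $\theta\in\Theta$,
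\begin{align}
\sum_{k\in J}\one\{R_k\le r-\epsilon\}&\le\alpha|J|+(1-\alpha)\sum_{k\in J}w_k+O(Ke_K),\label{eq.a}\\
\sum_{k\in J}w_k&\le\sum_{k\in J}\big(1-\alpha+F_k(r;\theta)\big)+O(Ke_K),\label{eq.b}\\
\sum_{k\in J}w_k\big(\alpha-F_k(r;\theta)\big)&\le O\big(Ke_K+K\beta_K/\gamma_K\big).\label{eq.c}
\end{align}
\end{lemma}
\begin{proof}
If $w_k<1$, then $q_k>r-\epsilon$. Hence $\one\{R_k\le r-\epsilon\}\le w_k+(1-w_k)I_k$, and Lemma~\ref{lem.track}(b) gives \eqref{eq.a}.

If $w_k>0$, then $q_k<r$. Hence
\begin{align*}
F_k(q_k;\theta)\le F_k(r;\theta)+1-w_k,\qquad w_kF_k(q_k;\theta)\le w_kF_k(r;\theta).
\end{align*}
Take $f_k=F_k(q_k;\cdot)$. With constant weights, Lemmas~\ref{lem.track}(b) and \ref{lem.ogd} give
\begin{align*}
\alpha|J|\le\sum_{k\in J}F_k(q_k;\theta)+O(Ke_K),
\end{align*}
which implies \eqref{eq.b}. With the weights $w_k$, which satisfy $|w_{k+1}-w_k|\le\beta_k/\epsilon$, they give
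\begin{align*}
\alpha\sum_{k\in J}w_k\le\sum_{k\in J}w_kF_k(q_k;\theta)+O\Big(Ke_K+\sum_{k<K}\beta_k/\gamma_k\Big).
\end{align*}
This implies \eqref{eq.c} by A4.
\end{proof}

Inequality \eqref{eq.c} is informative only for a slow tracker. The next lemma shows that, in each case, nothing more is true. From now on, $g_\circ$ denotes $\gf$ if the tracker is fast and $\gs$ if it is slow.

\begin{lemma}\label{lem.market}
Suppose that A4 holds, and let $0\le p<\alpha$ and $\eta>0$. There are $c>0$, a two-action parameterization satisfying A1, and for each large $K$ a deterministic sequence of one-step MDPs satisfying A2 and A3, such that from any initial point, w.h.p.,
\begin{align*}
F^*(2c)\le p+\eta\qquad\text{and}\qquad\hat F(c)\ge g_\circ(p)-\eta.
\end{align*}
\end{lemma}
\begin{proof}
The actions are $0$ and $1$, and $\theta\in[\xi,1-\xi]$ is the probability of action $1$. We write $F_k(r;0)$ and $F_k(r;1)$ for the distribution functions of the two actions. The returns in the two market regimes are as follows.
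\begin{center}
\begin{tabular}{lll}
\toprule
&action $0$&action $1$\\
\midrule
bear&$0$ with probability $p_0$, otherwise $c$&$0$ with probability $p_1$, otherwise $3c$\\
bull&$0$ with probability $p_0$, otherwise $4c$&always $3c$\\
\bottomrule
\end{tabular}
\end{center}
Suppose that a fraction $W$ of the episodes are bear episodes. At thresholds in $[c,3c)$, action $1$ then has miss rate $Wp_1$, and action $0$ has miss rate $1-(1-W)(1-p_0)$. We arrange that $Wp_1=p$ and that QPO nearly always takes action $0$. Fix a small $\delta>0$. All $o(\cdot)$ terms refer to $K\to\infty$ with $\delta$ fixed.

\emph{Slow tracker.} Take
\begin{align*}
c=1/4,\quad p_0=\alpha-\delta^2,\quad p_1=\alpha+\delta,\quad\xi=\delta^2/2,\quad W=p/p_1.
\end{align*}
The first $\lfloor WK\rfloor$ episodes are bear episodes and the rest are bull episodes. Let $J$ be either phase. Apply Lemma~\ref{lem.three} with $\epsilon=c/2$, and with $r=c/2$ in the bear phase and $r=7c/2$ in the bull phase. In both cases,
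\begin{align*}
p_0+\delta\theta\le F_k(r-\epsilon;\theta)=F_k(r;\theta)\le p_0+\theta\qquad(k\in J).
\end{align*}
Thus $F_k(r;\xi)\le\alpha-\delta^2/2$, and \eqref{eq.c} gives $\sum_Jw_k=o(K)$. Then \eqref{eq.a} and \eqref{eq.azuma} give $\sum_J(p_0+\delta\theta_k)\le\alpha|J|+o(K)$. Adding the two phases, $\sum_{k<K}\theta_k\le\delta K+o(K)$. By \eqref{eq.azuma} again,
\begin{align*}
\hat F(c)\ge1-(1-W)(1-p_0)-\delta-o(1),\qquad\text{while}\quad F^*(2c)\le p+\xi.
\end{align*}
As $\delta\to0$, these bounds tend to $\gs(p)$ and $p$.

\emph{Fast tracker: construction.} Take
\begin{align*}
W=1-\alpha+p-\delta,\quad p_0=\alpha-\delta,\quad p_1=p/W,\quad\xi=\delta/8.
\end{align*}
Cut the episodes from $k_0=\lceil\delta K\rceil$ onwards into \emph{periods} of length $P=\lfloor\xi^2/\gamma_{k_0}\rfloor$. Then $\log K=o(P)$ and $P=o(K)$, so a final incomplete period can be ignored. By A4, $P\gamma_K$ is bounded away from zero. Because the tracker is fast, so is $P\beta_K$. We can therefore fix $c\le1/4$, independent of $K$, with $5c/\beta_K\le\delta^2P/25$ for large $K$. For a fixed $\psi$ and large $K$, the sums in Lemma~\ref{lem.track}(b) over any interval inside a period are then at most
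\begin{align*}
\mathcal E=\delta^2P/20
\end{align*}
in absolute value.

The \emph{warm-up} consists of all episodes before the first period that starts after $2k_0$. During it, action $0$ pays $4c$ and action $1$ pays $0$. Every later period has $\lfloor WP\rfloor$ bear episodes followed by bull episodes.

Write $G_k=D_k(\theta_k,q_k)$. Then $|G_k|\le1/\xi$ and $\E[G_k|\cF_k]=F_k(q_k;0)-F_k(q_k;1)$. We use two facts about a period $J$ that starts at episode $m$.
\begin{enumerate}
\item[(i)] The parameter moves by at most $\xi$ during $J$.
\item[(ii)] If $\theta_m>2\xi$, then the constraint $\theta\ge\xi$ is inactive during $J$. The change of the parameter is then at most $\sum_J\gamma_kG_k=\gamma_m(\sum_JG_k+o(P))$, since $\gamma_k/\gamma_m\to1$ uniformly on $J$.
\end{enumerate}

\emph{Fast tracker: the warm-up ends with $\theta\le3\xi$.} During the warm-up, $\E[G_k|\cF_k]=-\one\{0\le q_k<4c\}$. Outside $[0,4c)$ the tracker moves towards this interval by at least $\bar\alpha\beta_k$, and for $k\ge k_0$ its steps are too small to jump over it. By Lemma~\ref{lem.track}(a), it then stays outside for at most $\lceil3/\bar\alpha\rceil$ consecutive episodes. By \eqref{eq.azuma}, $\sum_JG_k/P$ is below a negative constant in each warm-up period.

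By (ii), a warm-up period that starts above $2\xi$ lowers $\theta$ by at least a positive constant. By (i), any other period ends at or below $3\xi$. The number of warm-up periods tends to infinity, which proves the claim.

\emph{Fast tracker: later periods preserve $\theta\le3\xi$.} Let such a period $J$ start with $\theta\le3\xi$. By (i), $\theta_k\le\delta/2$ throughout $J$. Use $\psi(q)=\clip((c-q)/c)$ on the bear part and $\psi(q)=\clip((4c-q)/c)$ on the bull part. On either part, $\psi(q_k)>0$ implies
\begin{align*}
F_k(q_k;\theta_k)\le p_0+\theta_k\le\alpha-\delta/2.
\end{align*}
So each part has at most $2\mathcal E/\delta$ episodes with $\psi(q_k)=1$. In all other bear episodes, $q_k>0$ and $F_k(q_k;1)\ge p_1$. In all other bull episodes, $q_k>3c$ and $F_k(q_k;1)=1$. Since $Wp_1+1-W=\alpha+\delta$, we obtain
\begin{align*}
\sum_JF_k(q_k;1)\ge(\alpha+\delta)P-4\mathcal E/\delta.
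\end{align*}
On the other hand, $\psi\equiv1$ gives
\begin{align*}
\sum_JF_k(q_k;0)\le\sum_J\big(F_k(q_k;\theta_k)+\theta_k\big)\le\alpha P+\mathcal E+\delta P/2.
\end{align*}
Thus $\sum_J\E[G_k|\cF_k]\le-\delta P/2+5\mathcal E/\delta=-\delta P/4$. By \eqref{eq.azuma}, (i) and (ii), the period ends with $\theta\le3\xi$.

It follows that $\theta_k\le\delta/2$ after the warm-up, which takes a fraction $2\delta+o(1)$ of the episodes. Therefore
\begin{align*}
\hat F(c)\ge1-(1-W)(1-p_0)-3\delta-o(1),\qquad F^*(2c)\le p+3\delta+o(1).
\end{align*}
As $\delta\to0$, these bounds tend to $\gf(p)$ and $p$.
\end{proof}

\begin{theorem}\label{th.qpo}
Suppose that A4 holds. QPO guarantees a profile $g$ for every parameterization satisfying A1 if and only if
\begin{align*}
g\ge\gf\ \text{ when }\gamma_k=O(\beta_k),\qquad g\ge\gs\ \text{ when }\beta_k=o(\gamma_k).
\end{align*}
If $\omega_1=2/3$ and $\omega_2=1/3$, then under A1--A3, for every $r$ and $\epsilon>0$, w.h.p.,
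\begin{align*}
\hat F(r-\epsilon)\le\gs(F^*(r))+O(K^{-1/3}).
\end{align*}
\end{theorem}
\begin{proof}
In Lemma~\ref{lem.three}, let $J$ contain all episodes, put $\bar w=K^{-1}\sum_kw_k$, and optimize over $\theta$. This gives
\begin{align*}
\hat F(r-\epsilon)&\le\alpha+(1-\alpha)\bar w+O(e_K),\\
\bar w&\le1-\alpha+F^*(r)+O(e_K),\\
\bar w&\le F^*(r)/\alpha+O(e_K+\beta_K/\gamma_K).
\end{align*}
Since $\hat F\le1$, the first two lines show that $\gf$ is always guaranteed. The first and third show that a slow tracker guarantees $\gs$, and they give the stated rate.

Conversely, suppose that $g$ is guaranteed. Lemma~\ref{lem.market}, with $r=2c$ and $\epsilon=c$ in \eqref{eq.def}, gives $g(p+\eta)\ge g_\circ(p)-\eta$ for $p<\alpha$ and all small $\eta>0$. Right-continuity gives $g\ge g_\circ$ on $[0,\alpha)$. Monotonicity then gives $g=1$ on $[\alpha,1]$.
\end{proof}

\subsection{The Set of Attainable Guarantees}
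We start with the one-step inequality behind Algorithm~\ref{alg}.

\begin{lemma}\label{lem.step}
Suppose that A1 holds and $g$ is admissible. In every episode of Algorithm~\ref{alg},
\begin{align*}
\E\Big[\sum_{m,j}y_{m,j}X_k(m,j)\,\Big|\,\cF_k\Big]\le0.
\end{align*}
\end{lemma}
\begin{proof}
Let $h$ be the success form of $g$, and put $h_j(\mu)=1-g_j(1-\mu)$. Then $h_j\le h$, and $h_j$ is affine with slope $\lambda_j$. Put $\mu_m=1-F_k(r_m;\theta^m)$.

A return above $r_i$ is above every lower threshold. Hence $R_k>r_m$ has conditional probability at least $\sum_{i\ge m}\nu_i\mu_i$. Also, $\rho_k^m\one\{R_k\le r_m\}$ has conditional mean $1-\mu_m$. The expectation in the lemma is therefore at most
\begin{align*}
\Phi(\nu,\mu)=\sum_{m,j}y_{m,j}h_j(\mu_m)-\sum_m\nu_mY_m\mu_m.
\end{align*}
The maximum of $\Phi(\nu,\cdot)$ over $[0,1]^{M+1}$ is $\sum_{m,j}y_{m,j}h_j(0)+\sum_m(Z_m-\nu_mY_m)_+$. The algorithm chooses $\nu$ to minimize this maximum. By the minimax theorem, it suffices to show that $\min_\nu\Phi(\nu,\mu)\le0$ for each $\mu\in[0,1]^{M+1}$.

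Put $v=\max_mY_m\mu_m$ and $Y_{-1}=0$. For $u\in(Y_{m-1},Y_m]$ we have $\mu_m\le\min\{1,v/u\}$. By \eqref{eq.I},
\begin{equation*}
\min_\nu\Phi(\nu,\mu)\le\int_0^1h\big(\min\{1,v/u\}\big)\,du-v\le v\,\cI(h)-v\le0.\qedhere
\end{equation*}
\end{proof}

For necessity, the environment must bring many thresholds to prescribed miss rates at the same time, while hiding which action serves which threshold. Thresholds that have once been separated cannot be merged again, so we need a decomposition into \emph{nested} partitions.

For $x\in\mathbb{R}^n$, write $\Sigma_ix=x_1+\dots+x_i$. For a partition $\cP$ of $\{1,\dots,n\}$ into intervals, let $A_\cP x$ be the vector obtained by replacing each entry by the average over its block.

\begin{lemma}\label{lem.chain}
Let $x,\mu\in\mathbb{R}^n$, where $x$ is nonincreasing, $\Sigma_ix\le\Sigma_i\mu$ for all $i$, and $\Sigma_nx=\Sigma_n\mu$. Then $x$ is a convex combination of vectors $A_\cP\mu$ whose partitions are totally ordered by refinement.
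\end{lemma}
\begin{proof}
Let $\cP(x)$ be the partition that cuts after each $i$ with $\Sigma_ix=\Sigma_i\mu$. We assume only that $x$ is nonincreasing on each block of $\cP(x)$, and we show in addition that every partition used refines $\cP(x)$. The proof is by downward induction on the number of blocks.

Put $\bar x=A_{\cP(x)}\mu=A_{\cP(x)}x$. If $x=\bar x$, we are done. This includes the case of $n$ blocks.

Otherwise, the partial sums of $x-\bar x$ are nonnegative, vanish at the cuts, and are not all zero. So there is a largest $t$ for which $x'=\bar x+t(x-\bar x)$ satisfies $\Sigma_ix'\le\Sigma_i\mu$ for all $i$. We have $t>1$, because the inequalities for $x$ are strict away from the cuts. The partition $\cP(x')$ strictly refines $\cP(x)$, and $x'$ is nonincreasing on its blocks. Apply the induction hypothesis to $x'$ and use $x=(1-1/t)\bar x+x'/t$.
\end{proof}

\begin{lemma}\label{lem.lower}
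Let $h$ be the success form of an attainable profile. Let $x,\mu\in[0,1]^n$, where $x$ is nonincreasing and $\Sigma_ix\le\Sigma_i\mu$ for all $i$. Then
\begin{align*}
\sum_{i=1}^nh(x_i)\le\max_{i\le n}\,i\mu_i.
\end{align*}
\end{lemma}
\begin{proof}
Replacing each $\Sigma_i\mu$ by $\min\{\Sigma_i\mu,\Sigma_nx\}$ keeps the hypotheses and does not increase any $\mu_i$. We may thus assume that $\Sigma_nx=\Sigma_n\mu$. By Lemma~\ref{lem.chain}, for each $L$ we can choose interval partitions $\cQ_1,\dots,\cQ_L$, each equal to or finer than the previous one, so that $L^{-1}\sum_lA_{\cQ_l}\mu\to x$ as $L\to\infty$.

\emph{The environment.} For each $l$ and each block of $\cQ_l$, independently choose a uniform element of the block. Let $\chi_l$ map the whole block to that element. Each $\chi_l$ is nondecreasing, and nesting gives
\begin{align}
\chi_j\circ\chi_l=\chi_j\qquad(j<l).\label{eq.nest}
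\end{align}
Write $[d_1,\dots,d_L]=\sum_ld_l(n+1)^{-l}$. Let $K$ be a multiple of $L$, and split the episodes into $L$ equal phases. The horizon is one and the actions are $1,\dots,n$. In phase $l$ the initial state is the tuple $(\chi_1,\dots,\chi_{l-1})$. Action $i$ pays
\begin{align}
[\chi_1(i),\dots,\chi_{l-1}(i),\,i,\,n,\dots,n]\label{eq.pay}
\end{align}
with probability $\mu_i$, and $0$ otherwise. This is a single finite MDP in which only the initial state changes, and the learner may know it. Parameterize policies by their action probabilities, each required to be at least $1/(nL)$. Then A1--A3 hold.

Put $\epsilon=(n+1)^{-L}/2$ and $r_z=[\chi_1(z),\dots,\chi_L(z)]-\epsilon$ for $z=1,\dots,n$. Note that $r_z-\epsilon\ge0$. We compare \eqref{eq.pay} with $r_z+\epsilon$ digit by digit, using \eqref{eq.nest}.
\begin{itemize}
\item If $i=\chi_l(z)$, the first $l$ digits agree. Hence \eqref{eq.pay} exceeds $r_z$.
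\item If $i<\chi_l(z)$, none of the first $l-1$ digits of \eqref{eq.pay} is larger, and the $l$-th is smaller. Hence \eqref{eq.pay} is at most $r_z-\epsilon$.
\end{itemize}

\emph{The best fixed policy.} The states of different phases are distinct. So one fixed policy takes action $\chi_l(z)$ with probability at least $1-1/L$ in every phase $l$. Therefore
\begin{align*}
1-F^*(r_z)\ge\sigma_z:=\Big(1-\frac1L\Big)\frac1L\sum_{l=1}^L\mu_{\chi_l(z)}.
\end{align*}
The summands are independent with means $(A_{\cQ_l}\mu)_z$. Hence $\sigma_z\to x_z$ in probability as $L\to\infty$.

\emph{The learner.} Let $i_k$ be the action in an episode $k$ of phase $l$. This action and its outcome are independent of $\chi_l$. Since $\E\,\#\{z:\chi_l(z)\le i\}=i$ for each fixed $i$,
\begin{align*}
\sum_z\Pr(R_k>r_z-\epsilon)\le\E[i_k\mu_{i_k}]\le\max_ii\mu_i.
\end{align*}
The thresholds $r_z$ lie in a finite set that does not depend on $K$. Applying \eqref{eq.def} for each value of $(\chi_1,\dots,\chi_L)$ and averaging, we get
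\begin{align*}
\sum_z\E\,h(\sigma_z)\le\liminf_{K\to\infty}\sum_z\E\big[1-\hat F(r_z-\epsilon)\big]\le\max_ii\mu_i.
\end{align*}
Finally let $L\to\infty$. Since $h$ is bounded and lower semicontinuous, $\liminf_L\E\,h(\sigma_z)\ge h(x_z)$.
\end{proof}

\begin{theorem}\label{th.all}
A profile is attainable if and only if it lies above an admissible profile. Moreover, under A1--A3, Algorithm~\ref{alg} satisfies w.h.p.
\begin{align}
\hat F(r_m)\le\min_{j\le N}g_j\big(F^*(r_m)\big)+O\big(\sqrt{(\log K)/K}\big)\qquad\text{for all }m.\label{eq.rate}
\end{align}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} The variables $X_k(m,j)$ lie in an interval of constant length $C$. Let $y^k$ and $\theta_k^m$ be the weights and parameters at the start of episode $k$. The regret bound for exponential weights \cite[Theorem 2.2]{cbl} states that, for all $m$ and $j$,
\begin{align*}
\sum_kX_k(m,j)\le\sum_k\langle y^k,X_k\rangle+\frac{\log((M+1)N)}\gamma+\frac{\gamma C^2K}8.
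\end{align*}
By Lemma~\ref{lem.step} and \eqref{eq.azuma}, the right-hand side is at most $O(\sqrt{K\log K})$ w.h.p. Since $g_j$ is affine,
\begin{align*}
\hat F(r_m)\le g_j\Big(\frac1K\sum_k\rho_k^m\one\{R_k\le r_m\}\Big)+O(\gamma).
\end{align*}
By \eqref{eq.azuma}, the argument of $g_j$ is $K^{-1}\sum_kF_k(r_m;\theta_k^m)+O(\gamma)$. The direction $\rho_k^mD_k(\theta_k^m,r_m)$ is bounded and has conditional mean $-\nabla_\theta F_k(r_m;\theta_k^m)$. Lemma~\ref{lem.ogd} with $w_k=1$ thus bounds the argument by $F^*(r_m)+O(\gamma)$. This proves \eqref{eq.rate}.

Now let $g$ be admissible, and take its supporting lines at a dense sequence of points of $(0,1)$. By Dini's theorem, $\min_{j\le N}g_j\to g$ uniformly. Let $M\to\infty$ with $K$, and let $N\to\infty$ slowly enough that the error term in \eqref{eq.rate} and its failure probability still vanish. If $\epsilon\le r\le1$, then $[r-\epsilon,r]$ eventually contains a grid point, and \eqref{eq.def} follows by monotonicity. For other $r$ it is trivial, because $\hat F(r-\epsilon)=0$ or $g(F^*(r))=1$. So $g$ is attainable, and so is every profile above it.

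\emph{Necessity.} Let $h$ be the success form of an attainable profile, and let $\mathcal H$ be the convex set of success forms of admissible profiles. Fix $t_1,\dots,t_N\in(0,1)$. We claim that $(h(t_j))_j$ lies in the closure of
\begin{align*}
\{v\in\mathbb{R}^N:\ \text{there is }H\in\mathcal H\text{ with }v_j\le H(t_j)\text{ for all }j\}.
\end{align*}
This set is convex, is closed downwards and contains $0$. If the claim fails, separation and scaling give $b_1,\dots,b_N\ge0$ with
\begin{align}
\sup_{H\in\mathcal H}\sum_jb_jH(t_j)\le1<\sum_jb_jh(t_j).\label{eq.sep}
\end{align}
By \eqref{eq.hinge}, $(\cdot-\kappa)_+/\log(1/\kappa)$ belongs to $\mathcal H$. Hence
\begin{align*}
\sum_jb_j(t_j-\kappa)_+\le\log(1/\kappa)\qquad(0<\kappa<1).
\end{align*}

For a large integer $m$, let $x$ list each $t_j$ exactly $\lfloor mb_j\rfloor$ times, in nonincreasing order. Put $\mu_i=\min\{1,(m+1)/i\}$. For $i\le m$ we have $\Sigma_ix\le i=\Sigma_i\mu$. For $i>m$, the choice $\kappa=m/i$ gives
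\begin{align*}
\Sigma_ix\le i\kappa+\sum_l(x_l-\kappa)_+\le m+m\log\frac im\le m+\sum_{l=m+1}^i\frac m{l-1}\le\Sigma_i\mu.
\end{align*}
Lemma~\ref{lem.lower} now yields $\sum_j\lfloor mb_j\rfloor h(t_j)\le m+1$. Dividing by $m$ and letting $m\to\infty$ contradicts \eqref{eq.sep}. This proves the claim.

Enumerate the rationals in $(0,1)$. By the claim, there is $H_N\in\mathcal H$ with $H_N\ge h-1/N$ at the first $N$ of them. By Helly's selection theorem, a subsequence converges pointwise to a convex nondecreasing function $H$ with $H(0)=0$. Fatou's lemma gives $\cI(H)\le1$. The only possible discontinuity of $H$ is at $1$, and after lowering $H(1)$ to $H(1-)$ we have $H\in\mathcal H$. Finally, $H\ge h$ at the rationals in $(0,1)$. This extends to $(0,1]$ by the left-continuity of $h$, and to $0$ by monotonicity.
\end{proof}

\section{Examples}
\subsection{The Quantile Levels Used for QPO}
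Both \eqref{eq.fast} and \eqref{eq.slow} have the form $1-\lambda(\alpha-p)_+$. The functional $\cI$ is monotone, so by Theorem~\ref{th.all} and \eqref{eq.hinge} such a profile is attainable exactly when $\lambda\le1/\log\frac1{1-\alpha}$. The slow tracker reaches a fraction $1-\alpha/2+O(\alpha^2)$ of this largest slope, while the fast tracker reaches a fraction below $\alpha$. Table~\ref{tab} evaluates the formulas at the two levels used in the experiments of \cite{qpo}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$\alpha=0.1$}&\multicolumn{2}{c}{$\alpha=0.3$}\\
&$\lambda$&$g(0)$&$\lambda$&$g(0)$\\
\midrule
QPO, fast tracker&0.90&0.910&0.70&0.790\\
QPO, slow tracker&9.00&0.100&2.33&0.300\\
Algorithm~\ref{alg}, largest attainable $\lambda$&9.49&0.051&2.80&0.159\\
\bottomrule
\end{tabular}
\caption{Guarantees of the form $g(p)=1-\lambda(\alpha-p)_+$.}\label{tab}
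\end{table}

\subsection{Choosing the Level}
To compete with the best $p$-quantile in a changing environment, one should not run QPO at $\alpha=p$, since both profiles equal $1$ there. With a fast tracker, the best choice of $\alpha$ gives $1-(1-p)^2/4\ge3/4$. With a slow tracker, the best choice is $\alpha=\sqrt p$, and it gives $2\sqrt p-p$.

As $p\to0$, no learner improves on the latter by more than a factor $\sqrt2$. To see this, let $c+\lambda p'$ be a supporting line at $p\in(0,1)$ of an admissible $g$ with $g(p)<1$. The line is at least $1$ at $p'=1$, so \eqref{eq.adm} gives $c\ge g(0)\ge(1-c)^2/(2\lambda)$. Hence
\begin{align*}
g(p)=c+\lambda p\ge2\sqrt{c\lambda p}\ge(1-g(p))\sqrt{2p},\qquad\text{that is,}\quad g(p)\ge\frac{\sqrt{2p}}{1+\sqrt{2p}}.
\end{align*}

These square-root guarantees cannot hold for all $p$ at once, because \eqref{eq.adm} forces $g(0)>0$. A nontrivial guarantee at every $p<1$ is nevertheless possible: for each real $n>1$, the profile $1-(1-1/n)(1-p)^n$ satisfies \eqref{eq.adm} with equality.

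\subsection{A Fixed Environment}
The slow tracker also meets its nominal level when the MDP does not change. If $r$ is below the optimal $\alpha$-quantile, then some $\theta$ has $F_k(r;\theta)=F_0(r;\theta)<\alpha$ for all $k$. Inequality \eqref{eq.c} gives $\sum_kw_k=o(K)$, and \eqref{eq.a} gives $\hat F(r-\epsilon)\le\alpha+o(1)$ w.h.p.

\section{Conclusion}
We have determined the exact worst-case guarantee of QPO in changing environments for both orders of its time scales. Making the tracker the slower recursion multiplies the guaranteed success rate by $1/\alpha$ and costs no extra computation. We have also characterized all guarantees that any learner can give simultaneously over thresholds.

The upper bounds rely on A2. They cover mixtures of trained networks but not the training of network weights, and an extension to that case remains open. The necessity part of Theorem~\ref{th.all} uses arbitrarily many states and actions, so the attainable profiles for MDPs of a fixed size also remain to be found.

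\end{document}
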